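\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Fc}{\mathbb{F}_{\textup{cap}}}
\newcommand{\nc}{n_{\textup{capt}}}
\newcommand{\nesc}{n_{\textup{esc}}}

\title{Guarding a Circular Perimeter at High Arrival Rates:
A Short Proof of Constant Factor Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a problem of Bajaj and Bopardikar in which a unit-speed vehicle
guards a circle of radius $\rho$ against Poisson targets that arrive at rate
$\lambda$ and move radially inward at speed $v\in(0,1)$. We give a short proof
of their main conclusion: as $\lambda\to\infty$, the best capture fraction has
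order $1/\sqrt{v\lambda\rho}$, and an explicit policy attains this order. A
counting argument bounds the capture fraction of every policy by
$1.25/\sqrt{v\lambda\rho}$. A circular patrol, whose capture fraction we compute
exactly, is within a factor $4.41$ of this bound for each fixed $v$ and large
$\lambda$. Our upper bound implies theirs when $v\ge0.56$. For smaller $v$ it is
weaker, by a factor below $1.56$, and we show that their constant would imply an
apparently unresolved inequality in percolation theory. We also show that their
Hamiltonian path policy, with an added rule for where to enter the path, is
within a factor $5.7$ of optimal as $\lambda\to\infty$ and then $v\to0^+$.
\end{abstract}

\section{Introduction}

In dynamic vehicle routing, a route must be revised as new demands appear. This
paper concerns the radially incoming targets (RIT) problem of Bajaj and
Bopardikar~\cite{BB}, in which the demands move toward a circular perimeter and
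are lost on reaching it. When they arrive quickly, one vehicle can stop only a
small fraction of them. The question is how large that fraction can be.

\subsection{Related Work}

Smith, Bopardikar and Bullo~\cite{SBB} studied targets crossing a rectangle. For
the circular problem, the main result of~\cite{BB} is a pair of estimates on the
capture fraction $\Fc$. Theorem~III.1 there states that every policy $P$
satisfies
\begin{equation}\label{eq:oldupper}
\Fc(P)\le\min\Big\{1,(1+v)\sqrt{\frac{2}{\pi v\lambda\rho}}\Big\}.
\end{equation}
Theorem~V.1 there states that, as $\lambda\to\infty$, the Radial Minimum
Hamiltonian Path (RMHP) fraction policy achieves at least
\begin{equation}\label{eq:oldlower}
\min\Big\{1,\frac{1-v}{6\sqrt2\,\sqrt{v\lambda\rho(1+\sqrt v)}}\Big\}.
\end{equation}
Together they give optimality within a factor $12/\sqrt\pi\approx6.77$ as
$v\to0^+$. Subsequent work treats other arrival models~\cite{Cone,PM}, and we
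know of no other proof of these estimates.

The argument for \eqref{eq:oldupper} in~\cite{BB} has a gap. It bounds the mean
time from a fixed point to the nearest target of an undisturbed Poisson field,
and uses this as a bound on the mean time between captures. A policy, however,
picks its capture points after seeing the field, and can steer toward clusters.

We avoid this step by counting all feasible sequences of targets. Such counts
are standard for static points; see Aldous and Krikun~\cite[Sec.~3.3]{AK} and
Blanchard, Jacquillat and Jaillet~\cite{BJJ}. Sharpening the count by including
subsequences is Kingman's idea for Ulam's problem~\cite{Kingman}. Our patrol
adapts the strip method of~\cite{Few,BHH}, in the form with out-and-back detours
used by Enright and Frazzoli~\cite{EF}.

\subsection{Contributions}

Fix $v\in(0,1)$ and an outer radius $D>\rho$. We prove that, for all large
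$\lambda$,
\begin{equation}\label{eq:main}
\frac{1}{2\sqrt{\pi v\lambda\rho}+\pi v}
\le\sup_P\Fc(P)\le\frac{2/\ln5}{\sqrt{v\lambda\rho}}.
\end{equation}
The upper bound holds for every $\lambda$ and covers non-causal policies. The
lower bound is the exact capture fraction of a causal patrol, and it exceeds
\eqref{eq:oldlower}. The ratio of the two sides tends to $4\sqrt\pi/\ln5<4.41$
at every speed, so the limit $v\to0^+$ is not needed.

The proof of \eqref{eq:main} consists of one integral, one geometric series and
the mean length of a renewal cycle. It uses no theorem on shortest paths, no
comparison of static with moving tours, and no concentration inequality.

We fall short of the statements printed in~\cite{BB} in two respects.
\begin{enumerate}
\item We obtain the constant in \eqref{eq:oldupper} only for
$v\ge\sqrt{2\pi}/\ln5-1\approx0.557$. We show that \eqref{eq:oldupper} for small
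$v$ would force a percolation constant of~\cite{AK} to be at least $1/2$. Nor do
we recover the refined factor $2.25$ of~\cite{BB}, which rests on
\eqref{eq:oldupper} at small $v$.
\item The policy in \eqref{eq:main} is not the RMHP-fraction policy. For that
policy we reprove, for every $v$, the path estimate from which
\eqref{eq:oldlower} is inferred in~\cite{BB}. We turn it into a bound on the
capture fraction only for $v<1/7$, with the vehicle following the best stretch
of the path. This gives the factor $5.7$ as $v\to0^+$.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:upper}
and~\ref{sec:patrol} prove the two sides of \eqref{eq:main}. That proof does not
use Section~\ref{sec:rmhp}, on the RMHP-fraction policy, or
Section~\ref{sec:constant}, on the constant in \eqref{eq:oldupper}.
Section~\ref{sec:end} lists what remains open.

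\section{Problem Formulation and Preliminaries}\label{sec:model}

\subsection{Model and Problem Statement}

Let $0<\rho<D$ and $0<v<1$. From time $0$, targets appear on the circle of
radius $D$ as a Poisson process of rate $\lambda$, at independent uniform
angles. Each moves toward the center at speed $v$. The vehicle starts at a fixed
point and moves in the plane at speed at most $1$. It captures a target by
meeting it at a radius in $[\rho,D]$; otherwise the target escapes at radius
$\rho$. A causal policy may use the whole past, and a non-causal one may also
use the future. If $\nc(t)$ and $\nesc(t)$ count captures and escapes up to
time $t$, then
\[
\Fc(P):=\limsup_{t\to\infty}\E\Big[\frac{\nc(t)}{\nc(t)+\nesc(t)}\Big],
\]
with $0/0=0$. The denominator lies between the numbers of arrivals by times
$t-(D-\rho)/v$ and $t$, so its ratio to $\lambda t$ tends to $1$ in $L^1$. Since
the fraction is at most $1$, it follows that
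\begin{equation}\label{eq:rate}
\Fc(P)=\limsup_{t\to\infty}\frac{\E[\nc(t)]}{\lambda t}.
\end{equation}

\subsection{Preliminary Results}

\subsubsection{Labels}
Give the target generated at time $s$ and angle $\theta$ the \emph{label}
$z=(y,\theta)$, where $y=D+vs$. Its radius at time $t$ is $y-vt$. The labels
form a Poisson process on $\{y\ge D\}$ with intensity
\[
\Lambda(dz)=\frac{\lambda}{2\pi v}\,dy\,d\theta .
\]
We use the Mecke formula~\cite[Ch.~4]{LP}: for measurable $g\ge0$, the sum of
$g(z_1,\dots,z_k)$ over ordered $k$-tuples of distinct labels has mean
$\int g\,d\Lambda^k$.

\subsubsection{Direct pursuit}
For the upper bound we also allow meetings at radii beyond $D$, which can only
help the vehicle. Let the vehicle be at $p$ at time $t_0$. Fix an angle $\theta$
and put
\[
d(r)=|re^{i\theta}-p|,\qquad Y(r)=r+v\,(t_0+d(r)).
\]
The vehicle can meet the target $z=(y,\theta)$ at radius $r$ exactly when
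$y\ge Y(r)$. As $|d'|\le1$, the function $Y$ is strictly increasing. So if
$y\ge Y(\rho)$, the earliest meeting is at the radius $r$ with $Y(r)=y$, and it
takes time $T(z)=d(r)$. If $y<Y(\rho)$, set $T(z)=\infty$.

Let $\tau(z_1,\dots,z_k)$ be the total time taken when the vehicle leaves its
initial point at time $0$ and meets each $z_i$ in turn as early as possible. The
empty sequence has $\tau=0$. The next fact is the usual no-waiting principle for
moving targets~\cite{HRZ}.

\begin{lemma}[Direct pursuit is fastest]\label{lem:direct}
If some trajectory meets $z_1,\dots,z_k$ in this order by time $t$, at radii at
least $\rho$, then $\tau(z_1,\dots,z_k)\le t$.
\end{lemma}
\begin{proof}
Suppose direct pursuit meets $z_i$ no later than the trajectory does. Since
$v<1$, it could accompany $z_i$ until the trajectory arrives and then copy the
trajectory. Hence it also meets $z_{i+1}$ no later, and the claim follows by
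induction.
\end{proof}

\section{An Upper Bound for All Policies}\label{sec:upper}

We first estimate a single pursuit and then multiply the estimates.

\begin{lemma}[One pursuit]\label{lem:one}
For every $p$, $t_0$ and $a>0$,
\[
\int e^{-aT(z)}\,\Lambda(dz)\le\frac{\lambda}{v\rho a^2}.
\]
\end{lemma}
\begin{proof}
Fix $\theta$ and let $f(r)=e^{-ad(r)}$. Substituting $y=Y(r)$ gives
\[
\int_{\mathbb R} e^{-aT}dy=\int_\rho^\infty\!(1+vd')f\,dr
=\int_\rho^\infty\! f\,dr+\frac{vf(\rho)}{a}.
\]
This is at most $\rho^{-1}\int_0^\infty rf\,dr$. Indeed, $v<1$, and
$f(\rho\pm u)\ge f(\rho)e^{-au}$ gives
\begin{align*}
&\int_0^\infty rf\,dr-\rho\int_\rho^\infty f\,dr\\
&\quad=\int_0^\rho(\rho-u)f(\rho-u)\,du+\int_0^\infty uf(\rho+u)\,du\\
&\quad\ge f(\rho)\int_0^\infty\max\{\rho,u\}e^{-au}\,du
\ge\frac{\rho f(\rho)}{a}.
\end{align*}
Integrating over $\theta$ bounds the left side of the lemma by
\[
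\frac{\lambda}{2\pi v\rho}\int_{\mathbb R^2}e^{-a|x-p|}\,dx
=\frac{\lambda}{v\rho a^2}.\qedhere
\]
\end{proof}

\begin{theorem}[Capture fraction of any policy]\label{thm:upper}
For all $\lambda>0$, $v\in(0,1)$ and $D>\rho$, every causal or non-causal policy
$P$ satisfies
\[
\Fc(P)\le\min\Big\{1,\frac{2/\ln5}{\sqrt{v\lambda\rho}}\Big\}.
\]
\end{theorem}
\begin{proof}
Take $a>2\sqrt{\lambda/(v\rho)}$ and sum over ordered tuples of distinct
targets:
\[
S=\sum_{k\ge0}4^k\sum_{(z_1,\dots,z_k)}e^{-a\tau(z_1,\dots,z_k)}.
\]
The place and time at which the pursuit of $z_i$ begins depend only on
$z_1,\dots,z_{i-1}$. Apply the Mecke formula and integrate out
$z_k,\dots,z_1$ in turn with Lemma~\ref{lem:one}. This gives
\[
\E[S]\le\sum_{k\ge0}\Big(\frac{4\lambda}{v\rho a^2}\Big)^k<\infty .
\]
By Lemma~\ref{lem:direct}, every subset of the targets captured by time $t$,
listed in order of capture, has $\tau\le t$. Therefore
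\[
S\ge e^{-at}\sum_k\binom{\nc(t)}{k}4^k=e^{-at}\,5^{\nc(t)}.
\]
Jensen's inequality yields $\E[\nc(t)]\ln5\le at+\ln\E[S]$, and so
$\Fc(P)\le a/(\lambda\ln5)$ by \eqref{eq:rate}. Now let $a$ decrease to
$2\sqrt{\lambda/(v\rho)}$.
\end{proof}

Theorem~\ref{thm:upper} implies \eqref{eq:oldupper} whenever
$1+v\ge\sqrt{2\pi}/\ln5=1.557\ldots$. At other speeds it exceeds
\eqref{eq:oldupper} by a factor below $1.56$.

\section{Policies for High Arrival Rates}

\subsection{Patrol policy}\label{sec:patrol}

The vehicle circles just outside the perimeter and makes a radial detour
whenever it passes a nearby target. Algorithm~\ref{alg:patrol} has one parameter
$b>0$, the longest one-way detour allowed.

\begin{algorithm}[ht]
\DontPrintSemicolon
Go to the circle of radius $R=\rho+b$, and do not start before time $D/v$.\;
Move counterclockwise at unit speed until a target lies on the vehicle's ray at
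a radius $R+w$ with $-(1-v)b\le w\le(1+v)b$.\;
Move radially at unit speed to capture it, and return to the point of
departure.\;
Repeat from step 2.\;
\caption{Patrol policy}\label{alg:patrol}
\end{algorithm}

\begin{theorem}[Patrol capture fraction]\label{thm:patrol}
If $0<b\le\pi v\rho$ and $\rho+3b\le D$, then
\[
\Fc(\textup{Patrol})=\frac{1}{\lambda b+\pi v\rho/b+\pi v}.
\]
\end{theorem}
\begin{proof}
A target at offset $w$ is reached in time $w/(1+v)$ if $w\ge0$, and in time
$|w|/(1-v)$ if $w<0$. This time is at most $b$, so the capture occurs at a
radius in $[\rho,D]$. If $w$ is uniform on its range, the time is uniform on
$[0,b]$, and the round trip has mean $b$.

In step 2 the vehicle inspects a window of labels of height $2b$, whose angle
advances at rate $1/R$. A lap takes time at least $2\pi R$, in which the targets
advance by at least $2\pi Rv>2b$. So no label is inspected twice. The window's
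position is determined by what was found earlier, and by the independence
property of the Poisson process the uninspected labels are still Poisson given
those findings. Each run of step 2 therefore lasts an exponential time of rate
$\frac{\lambda}{2\pi v}\cdot\frac{2b}{R}$ and ends with a uniform offset $w$,
independently of earlier runs.

Steps 2 and 3 thus form a renewal cycle with one capture and mean duration
$\pi vR/(\lambda b)+b$. By the elementary renewal theorem, $\E[\nc(t)]/t$ tends
to the reciprocal of this mean. Now apply \eqref{eq:rate}.
\end{proof}

\begin{corollary}[Constant factor at every speed]\label{cor:main}
Let $v\in(0,1)$, $b=\sqrt{\pi v\rho/\lambda}$ and
\[
\lambda\ge\max\Big\{\frac{1}{\pi v\rho},\frac{9\pi v\rho}{(D-\rho)^2}\Big\}.
\]
Then \eqref{eq:main} holds. Its left side equals $\Fc(\textup{Patrol})$ and
exceeds \eqref{eq:oldlower}. Moreover,
\[
\limsup_{\lambda\to\infty}\frac{\sup_P\Fc(P)}{\Fc(\textup{Patrol})}
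\le\frac{4\sqrt\pi}{\ln5}<4.41 .
\]
\end{corollary}
\begin{proof}
The conditions on $\lambda$ are those of Theorem~\ref{thm:patrol} for this $b$.
Together with Theorem~\ref{thm:upper}, this gives \eqref{eq:main} and the limit.
Since $\pi v\lambda\rho\ge1$, the denominator on the left of \eqref{eq:main} is
at most $(2+\pi v)\sqrt{\pi v\lambda\rho}$. The comparison with
\eqref{eq:oldlower} follows from
$(2+\pi v)\sqrt\pi<6\sqrt2(1+v)<6\sqrt2/(1-v)$.
\end{proof}

This completes the proof of the main estimate.

\subsection{RMHP-fraction policy}\label{sec:rmhp}

The policy of~\cite{BB} needs $D\ge3\rho$ and works in rounds of duration
$\rho/v$. The batch of a round consists of the $n$ targets whose radii lie in
$(2\rho,3\rho]$ when the round begins. None of them escapes during the round.
Here $n$ is Poisson with mean $N=\lambda\rho/v$, and the radii and angles are
independent and uniform. The vehicle, which stays within distance $3\rho$ of the
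center, computes a shortest path from its position through the batch. Let $L$ be
the length of this path. We use the following observation from~\cite{BB}.

\begin{lemma}[Following a polygon]\label{lem:polygon}
Targets that lie on a polygon of length $\ell$ starting at the vehicle can be
captured within time $\ell/(1-v)$, provided none escapes in that time.
\end{lemma}
\begin{proof}
The squared distance $(r-r')^2+2rr'(1-\cos(\theta-\theta'))$ between two targets
does not increase, and a target at distance $d$ can be met within time
$d/(1-v)$.
\end{proof}

So a share $c=\min\{1,(1-v)\rho/(vL)\}$ of the path's length fits into a round.
The proof of \eqref{eq:oldlower} in~\cite{BB} bounds this share and equates it
with the share of targets captured. That presumes that the initial stretch of
the path carries its proportion of the batch. Part (i) below recovers the bound
on $c$. Part (ii) avoids the presumption by choosing the stretch, in the spirit
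of the tour fragments of~\cite{PFB}.

\begin{theorem}[RMHP-fraction estimates]\label{thm:rmhp}
Let $D\ge3\rho$.

(i) With probability tending to $1$ as $\lambda\to\infty$, uniformly in
$v\in(0,1)$,
\[
c\ge\min\Big\{1,\frac{1-v}{8\sqrt{v\lambda\rho}}\Big\},
\]
which is at least \eqref{eq:oldlower}.

(ii) Fix $v<1/7$ and put $\ell=(1-7v)\rho/v$. In each round, cut the path into
$\lceil L/\ell\rceil$ stretches of length at most $\ell$, and follow one with
the most targets. For all large $\lambda$, this policy satisfies
\[
\Fc\ge\frac{1-7v}{4.58\sqrt{v\lambda\rho}},
\]
and is within a factor $5.7/(1-7v)$ of optimal.
\end{theorem}
\begin{proof}
Split the batch's annulus into $m$ rings of width $\rho/m$. Working outward,
make one turn from angle $0$ in each nonempty ring, and visit its targets in
angular order along circular arcs and radial segments. The arcs have total
length at most $\sum_{j=1}^m2\pi(2\rho+j\rho/m)=\pi\rho(5m+1)$. Reaching the
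first ring costs at most $6\rho$, and all changes of ring together cost at most
$2\rho$. Hence
\[
L\le5\pi\rho m+W+12\rho,
\]
where $W$ sums the radial gaps between consecutive targets in the same ring.
Each gap is at most $\rho/m$ and has mean $\rho/(3m)$.

(i) Take $m=\lceil\sqrt{N/(5\pi)}\rceil$. Since $W\le n\rho/m$, $n/N\to1$ in
probability and $2\sqrt{5\pi}<8$, we have $L\le8\rho\sqrt N$ with probability
tending to $1$ as $N\to\infty$. This is uniform in $v$ because
$N\ge\lambda\rho$.

(ii) Taking $m=\lceil\sqrt{N/(15\pi)}\rceil$ gives
$\E[L]\le(2\sqrt{5\pi/3}+o(1))\rho\sqrt N$, where $2\sqrt{5\pi/3}<4.58$. The
chosen stretch begins within $6\rho$ of the vehicle, and
$(6\rho+\ell)/(1-v)=\rho/v$. By Lemma~\ref{lem:polygon}, all its targets are
captured. By the Cauchy--Schwarz inequality, their mean number is at least
\[
\E\Big[\frac{n}{1+L/\ell}\Big]\ge\frac{(\E\sqrt n)^2}{1+\E[L]/\ell}
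=\frac{(1-o(1))N}{1+\E[L]/\ell}.
\]
Divide by $N$, and apply \eqref{eq:rate} and Theorem~\ref{thm:upper}.
\end{proof}

\section{The Constant at Low Target Speed}\label{sec:constant}

We now show what a proof of \eqref{eq:oldupper} for small $v$ would entail.
Consider a Poisson process of unit intensity in a square of side $s$, and let
$\delta\in(0,1]$. Aldous and Krikun~\cite[Theorem~1 and Lemma~3]{AK} proved that
the length of the shortest cycle through at least a fraction $\delta$ of the
points, divided by $\delta s^2$, converges in $L^2$ to a constant
$\gamma(\delta)$ as $s\to\infty$. They also proved that the limit $\gamma(0+)$,
written $c(0+)$ there, exists and is positive.

\begin{proposition}[A consequence of \eqref{eq:oldupper}]\label{prop:perc}
Suppose that, for all sufficiently small $v$, \eqref{eq:oldupper} holds for all
$\lambda,\rho,D$ and all causal policies. Then $\gamma(0+)\ge1/2$.
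\end{proposition}
\begin{proof}
Fix $s,\ell>0$. Let $K$ be the largest number of the Poisson points in the
square that lie on one path of length at most $\ell$. Take $\rho=v^{-2}$,
$D=2\rho$ and $\lambda=2\pi v\rho$. The targets then have unit intensity in the
coordinates $(r,\rho\theta)$, and \eqref{eq:oldupper} gives
$\lambda\Fc\le2(1+v)$.

After an initial wait, divide time into slots of length $h=\ell+3s$. In slot $j$
the vehicle serves the targets that begin the slot in the cell
\[
C_j=\{\rho+1\le r\le\rho+1+s,\ js\le\rho\theta\le(j+1)s\}.
\]
It starts at the inner corner shared with $C_{j-1}$. It captures the targets on
a best path of coordinate length at most $\ell$, and then goes to the inner
corner shared with $C_{j+1}$.

As $v\to0$, the ratio of Euclidean to coordinate distances in a cell tends
to $1$, and the targets move by only $vh\to0$ in a slot. By
Lemma~\ref{lem:polygon}, the task takes time at most $\ell+2\sqrt2\,s+o(1)<h$. A
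lap takes at least $2\pi\rho/s-1$ slots, in which the targets advance by more
than $s$, since $v\rho\to\infty$. So different slots almost surely serve
different targets, and each yields $\E[K]$ captures on average. Thus
$\E[K]/h\le2(1+v)$, and letting $v\to0$ gives
\[
\E[K]\le2(\ell+3s).
\]
Now take $\ell=(\gamma(\delta)+\varepsilon)\delta s^2$ and let $s\to\infty$. By
the result of~\cite{AK}, $\E[K]\ge(1-o(1))\delta s^2$. Hence
$\gamma(\delta)+\varepsilon\ge1/2$ for all $\delta\in(0,1]$ and $\varepsilon>0$.
\end{proof}

We know of no proof or disproof of $\gamma(0+)\ge1/2$. The first-moment
calculation used in~\cite{BJJ} reaches only $\sqrt{2/\pi}/e\approx0.29$. In the
other direction, simulations by Aldous with a crude algorithm already suggest
$\gamma(0+)\le0.52$~\cite{Aldous}.

\section{Conclusions and Future Work}\label{sec:end}

A count of feasible capture sequences and a renewal computation determine the
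optimal capture fraction of the RIT problem within a factor $4.41$, for each
fixed $v\in(0,1)$ and large $\lambda$.

Two questions remain. The first is whether \eqref{eq:oldupper} is true at low
speeds; by Proposition~\ref{prop:perc}, a proof that $\gamma(0+)<1/2$ would
refute it. The second is whether the capture fraction of the RMHP-fraction
policy is at least \eqref{eq:oldlower} when the vehicle always follows the
initial stretch of its path.

\end{document}
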